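# Minors of deferred-acceptance executions: an exact criterion, infinitely many obstructions, and a doubly exponential census

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stable marriage instance with strict preferences, the sets of proposals that deferred acceptance can have made form an antimatroid. Call an antimatroid *executable* if it is a minor of one of these, that is, if it can be seen by watching chosen proposals between two reachable states. We prove that an antimatroid is executable exactly when one explicit integer vector is a sum of uncrossing relations. An instance of size polynomial in the number of feasible sets then suffices.

No event of an executable antimatroid enables two others at once. This condition is sufficient for poset antimatroids, and when at most two events are ever enabled together. It is insufficient with three, and the whole class has infinitely many excluded minors. The class is nevertheless very large. A radix-sort argument gives at least $2^{2^{m/2-O(\log m)}}$ executable antimatroids on $m$ events, some of which need instances of size exponential in $m$. The same argument gives every Boolean function of $d$ variables a catalytic comparator circuit with $4d$ literal inputs.

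## 1. Introduction

A stable marriage instance carries two lattices. One consists of its stable matchings, and Blair [3] proved that every finite distributive lattice occurs in this way. The other consists of the states that deferred acceptance [2] can reach when the order of proposals is left free. Ishida [1] shows that these states form an antimatroid and studies how it factorises. This paper asks Blair's question of the second lattice: which antimatroids can deferred acceptance execute?

We allow auxiliary proposals that are hidden from view, so that the question concerns the dependencies a market can enforce among some of its proposals. One restriction is easy to guess. A proposal causes at most one rejection, so no event should enable two others at once. We call an antimatroid with this property *fork-free*.

The full answer is Theorem 4. Every antimatroid has a *balance vector*, which records where each event is ready and where it is done. The antimatroid is executable exactly when this vector is a sum of relations $[A]+[B]-[A\cup B]-[A\cap B]$. The criterion bounds the size of the instance needed, so recognition from the list of feasible sets is in NP. The instance can be taken prime in both senses of [1].

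The criterion also measures how good the guess is. Fork-freeness suffices for poset antimatroids, where it allows only rooted forests (Proposition 5). It suffices when at most two events are ever enabled together (Theorem 6), and fails with three (Proposition 8). No finite list of excluded minors describes the whole class (Theorem 9).

These obstructions might suggest that a market seen through $m$ proposals has a description of length polynomial in $m$. It need not have one. Represent each element of a $b$-set by two events. Then an arbitrary family of $k$-subsets can decide at which $k$-subsets one further event is enabled (Theorem 11), although one event per element is not enough. So the number of executable antimatroids is doubly exponential in $m$, and the instance size needed to realise them all is $2^{\Theta(m)}$.

*Related work.* En and Faenza [5] extend Blair's theorem to all finite lattices by allowing choice functions. Kawase and Yamaguchi [6] represent every antimatroid by the sets of receivers that end up matched as the set of proposers varies. That family consists of outcomes of different markets, whereas ours consists of states of one market. They also remark that the choice function on the proposing side cannot represent every antimatroid, because it is size-monotone [7]. Fork-freeness is the counterpart of that known restriction. Nakamura [8] gives excluded-minor theorems for antimatroids of posets and graph searches.

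*Relation to comparator circuits.* Several ideas come from circuit complexity. The translation between stable matchings and comparator networks is due to Mayr and Subramanian [9,10]; see also [11]. Robere and Zuiddam [12] introduced catalytic comparator circuits in their duality between amortised complexity and submodular measures, and our sums of uncrossings are essentially such circuits. The test in Section 5 is Razborov's rank measure [13,14], applied to monotone comparator circuits in [15].

The closest precedents for Section 6 are Razborov's linear bound on submodular complexity measures [14] and its constructive analogue by Potechin [16]. The first averages over all Boolean functions, and the second computes many copies of a function at linear cost per copy. A market needs a single copy at linear total cost. Lemma 10 provides one, and to our knowledge it is new.

*Status of the statements.* Statements are tagged as in [1]. All are PROVED, and none depends on a computer calculation.

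*Organisation.* Section 2 defines minors, and Section 3 proves the criterion. Sections 4 and 5 compare it with fork-freeness. Section 6 gives the census, and Section 7 states four open problems.

## 2. Preliminaries: executions and their minors

### Antimatroids

An *antimatroid* $F$ on a finite event set $E$ is a union-closed family of *feasible* sets, containing $\emptyset$ and $E$, in which every non-empty member can lose some event and stay feasible [4]. An event $e\notin X$ is *enabled* at $X\in F$ if $X+e\in F$. We use two standard facts. An enabled event stays enabled until it is performed. If $X\subseteq Y$ are feasible, then $Y$ can be reached from $X$ one enabled event at a time.

Let $\gamma(X)$ be the number of events enabled at $X$. The *width* of $F$ is $w=\max_X\gamma(X)$. Call $F$ *fork-free* if performing one event never makes two new events enabled. Equivalently, $\gamma$ does not increase under inclusion.

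### The execution model

An *instance* $I$ of size $n$ has $n$ proposers and $n$ receivers with strict complete lists. In one step an unheld proposer proposes to the next receiver on its list, and that receiver keeps its best proposal so far. No proposer is rejected by every receiver.

The *events* of $I$ are the proposals that occur in some run. The sets of proposals made in partial runs form an antimatroid $F(I)$ [1, Theorem 4]. A proposal is *rejected in* $Y\in F(I)$ if $Y$ contains both it and a better proposal to the same receiver. Thus $Y\cup\{a\}$ is feasible exactly when $a$ is its proposer's first proposal, or that proposer's preceding proposal is rejected in $Y$.

### Minors

Let $Y_0\subseteq Y_1$ be feasible in an antimatroid $F'$, and let $E\subseteq Y_1\setminus Y_0$. The antimatroid

$$F=\{Y\cap E:\ Y\in F',\ Y_0\subseteq Y\subseteq Y_1\}$$

is a *minor* of $F'$. The events of $E$ are *visible* and the others are *hidden*. If $Y_0$ is empty and $Y_1$ is the whole event set, the minor is a *trace*. An antimatroid is *executable* if it is isomorphic to a minor of some $F(I)$.

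For $X\in F$, let $\hat X$ be the largest $Y\in F'$ between $Y_0$ and $Y_1$ with $Y\cap E=X$. It exists by union closure.

### Lemma 1 (saturated states) [PROVED]

*The map $X\mapsto\hat X$ preserves inclusion. No event of $Y_1\setminus E$ is enabled at $\hat X$. An event of $E$ is enabled at $\hat X$ in $F'$ exactly when it is enabled at $X$ in $F$. Every minor of $F$ is a minor of $F'$.*

**Proof.** If $X\subseteq Z$, then $\hat X\cup\hat Z$ meets $E$ in $Z$, so it equals $\hat Z$. The second claim is the maximality of $\hat X$.

An event of $E$ enabled at $\hat X$ is clearly enabled at $X$. Conversely, if $e$ is enabled at $X$, take the first step from $\hat X$ towards $\widehat{X+e}$. By the second claim it is visible, so it is $e$.

Finally, by the first claim, the minor of $F$ given by $X_0,X_1,E'$ is the minor of $F'$ given by $\hat X_0,\hat X_1,E'$. QED

## 3. Uncrossings, and the exact criterion

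Let $\Omega$ be a finite non-empty set. We use formal integer combinations of symbols $[A]$, one for each non-empty $A\subseteq\Omega$, and put $[\emptyset]=0$. An *uncrossing* is a vector

$$\langle A,B\rangle=[A]+[B]-[A\cup B]-[A\cap B].$$

It is zero when $A$ and $B$ are nested. Define two relations.

- $u\succeq u'$ means that $u-u'$ is a sum, possibly empty, of uncrossings.
- $u\unrhd u'$ means that $u+c[\Omega]\succeq u'+\sum_i[G_i]$ for some integer $c\ge0$ and some sets $G_i$.

So the second relation lets us take copies of $\Omega$ for free and discard unwanted sets. Both relations are transitive and respect addition.

To *evaluate* a vector at $x\in\Omega$, replace $[A]$ by 1 if $x\in A$ and by 0 otherwise. Every uncrossing evaluates to zero.

### Lemma 2 (sorting and combining) [PROVED]

*Let $A_1,\dots,A_t\subseteq\Omega$.*

*(a) If $L_j$ is the set of points lying in at least $j$ of the $A_i$, then $\sum_i[A_i]\succeq\sum_{j\ge1}[L_j]$.*

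*(b) If $B$ is built from the $A_i$ by unions and intersections, using each at most once, then $\sum_i[A_i]\unrhd[B]$.*

**Proof.** (a) Replace incomparable pairs by their union and intersection for as long as possible. Each step increases the sum of the squared sizes and preserves the number of sets containing each point. The process therefore ends in a chain, which must consist of the $L_j$.

(b) Use one uncrossing for each operation and discard the unwanted set. QED

The next lemma turns a relation into a market. The uncrossings may feed one another in cycles, so the market could in principle stall while each waits for another. A counting argument shows that this never withholds a visible event.

### Lemma 3 (a relation can be wired) [PROVED]

*Let $\Omega$ be a non-empty family of subsets of an $m$-set $E$. Put $D_e=\{X\in\Omega:e\in X\}$, and let $D_e\subsetneq R_e\subseteq\Omega$ for each $e\in E$. Suppose that*

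$$c[\Omega]+\sum_e[D_e]-\sum_e[R_e]-\sum_i[G_i]=\sum_{v=1}^{g}\langle A_v,B_v\rangle,\tag{1}$$

*with $c\ge0$ and each pair $A_v,B_v$ incomparable. Then there is an instance of size $c+m+2g$, with visible proposals named by $E$, in which the following hold for every feasible $Y$ with $X=Y\cap E\in\Omega$.*

*(a) If $e\in E$ is enabled at $Y$, then $X\in R_e$.*

*(b) If no hidden event is enabled at $Y$, then every $e\in E\setminus X$ with $X\in R_e$ is enabled at $Y$.*

*Any chosen set of at most $c$ events with $R_e=\Omega$ can be made enabled at the start.*

**Proof.** *The wires.* The *supplies* are $c$ *free* copies of $\Omega$, the sets $D_e$, and the sets $A_v\cup B_v$ and $A_v\cap B_v$. The *demands* are the sets $R_e$, $G_i$, $A_v$ and $B_v$. Each is a separate object, labelled by its set.

By (1), every non-empty label occurs equally often among supplies and demands. Only the demands $G_i$ can be empty, and we adjust the number of empty ones to match the empty supplies. Pair supplies with demands of the same label, and call each pair a *wire*. Pair the demands $R_e$ of the chosen events with free supplies.

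*The instance.* There is one proposer for each wire and one receiver for each demand. A wire whose supply is not free begins its list with a *parking* receiver, as follows.

| supply of the wire | parks at the receiver of |
|---|---|
| $D_e$ | $R_e$ |
| $A_v\cup B_v$ | $A_v$ |
| $A_v\cap B_v$ | $B_v$ |

Each wire next lists the receiver of its own demand, except that a wire with demand $B_v$ lists the receiver of $A_v$ just before its own. No receiver is listed twice, since $D_e\ne R_e$ and $A_v,B_v$ are incomparable.

The receiver of a demand ranks the wire of that demand first. The receiver of $A_v$ ranks the wire of $B_v$ second. Complete all lists arbitrarily at the bottom. No wire is rejected by the receiver of its own demand, so the added entries of the proposers' lists are never used.

The visible proposal $e$ is made by the wire with demand $R_e$ to the receiver of $R_e$. For the chosen events it is a first proposal, and so is enabled at the start.

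*Part (a).* Call a wire *released* if its supply is free or its parking proposal has been rejected. Three implications follow from the lists.

- The wire from $D_e$ is released only after $e$ is performed.
- The wire from $A_v\cup B_v$ is released only after the wire to $A_v$ or the wire to $B_v$ is released.
- The wire from $A_v\cap B_v$ is released only after both of these are released.

Fix $Y$ and $X$. By induction along a run leading to $Y$, the label of every released wire contains $X$. This gives (a).

*Part (b).* If no hidden event is enabled, all parking proposals have been made and every released wire to an $A_v$ or a $B_v$ is held. The three implications then become equivalences. In particular, as many released wires leave each uncrossing as enter it.

Count released wires by their supplies and by their demands. Exactly $c+|X|$ of them end at the demands $R_e$ and $G_i$. Evaluating (1) at $X$ shows that exactly $c+|X|$ of these demands have a label containing $X$. Only their wires can be released, so all of their wires are. This gives (b). QED

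Now let $F$ be an antimatroid on $E$ of width $w$, and take $\Omega=F$. Define

$$D_e=\{X:e\in X\},\qquad R_e=\{X:X\cup\{e\}\in F\},\qquad T_k=\{X:\gamma(X)<k\}.$$

Thus $D_e$ consists of the states where $e$ is done, and $R_e$ of those where it is ready or done. Note that $D_e\subsetneq R_e$. The *balance vector* is

$$\beta(F)=w[\Omega]+\sum_{e\in E}[D_e]-\sum_{e\in E}[R_e]-\sum_{k=1}^{w}[T_k].$$

At every $X$ it evaluates to $w+|X|-(|X|+\gamma(X))-(w-\gamma(X))=0$.

### Theorem 4 (the criterion) [PROVED]

*For an antimatroid $F$ the following are equivalent.*

*(a) $F$ is executable.*

*(b) $\beta(F)$ is a sum of uncrossings.*

*(c) $\sum_e[D_e]\unrhd\sum_e[R_e]$.*

*(d) $F$ is a trace of some $F(I)$.*

*Every executable antimatroid is fork-free.*

**Proof.** That (b) implies (c) and (d) implies (a) is immediate.

*(c) implies (d).* Drop zero uncrossings and apply Lemma 3. By part (a) of that lemma, the visible part of a run never leaves $F$. Conversely, suppose a run has visible part $X$ and $e$ is enabled at $X$ in $F$. Perform hidden events until none is enabled. By part (b) of the lemma, $e$ can then be performed. By induction, every member of $F$ is the visible part of a run.

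*(a) implies (b).* Let $F$ be the minor of $F(I)$ given by $Y_0,Y_1,E$, where $I$ has size $n$. For every event $a$ of $I$ put

$$D_a=\{X\in F:a\in\hat X\},\qquad R_a=\{X\in F:\hat X\cup\{a\}\in F(I)\}.$$

By Lemma 1 these sets are closed upwards in $F$, and they agree with the earlier definitions when $a\in E$. For $a\in Y_1\setminus E$ we have $D_a=R_a$, and for $a\notin Y_1$ we have $D_a=\emptyset$.

Let $a_1,\dots,a_t$ be the events at a receiver $r$, best first. Put $U_j=D_{a_1}\cup\dots\cup D_{a_j}$, with $U_0=\emptyset$, and $H_r=U_t$. Then $J_{a_j}=D_{a_j}\cap U_{j-1}$ is the set of $X$ such that $a_j$ is rejected in $\hat X$. Telescoping gives

$$\sum_j\langle U_{j-1},D_{a_j}\rangle=\sum_j[D_{a_j}]-\sum_j[J_{a_j}]-[H_r].$$

If $a'$ is the next event of the proposer of $a$, then $J_a=R_{a'}$. If there is no next event, then $J_a=\emptyset$. The $n$ first proposals have $R_a=\Omega$. Sum over the receivers and cancel the events of $Y_1\setminus E$:

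$$n[\Omega]+\sum_{e\in E}[D_e]-\sum_{e\in E}[R_e]\ \succeq\ \sum_{a\notin Y_1}[R_a]+\sum_r[H_r].$$

Evaluation shows that $X$ lies in exactly $n-\gamma(X)$ of the sets on the right. These sets are closed upwards, so $\gamma$ does not increase and $F$ is fork-free.

By Lemma 2(a), the right side is $\succeq\sum_{k=1}^n[T_k]$. Since $w\le n$ and $T_k=\Omega$ for $k>w$, this says $\beta(F)\succeq0$. QED

For example, let events 1 and 2 be enabled at the start, and let $z$ be enabled once either is done. Then $\beta(F)=\langle D_1,D_2\rangle+\langle D_1\cap D_2,D_z\rangle$.

An instance is *doubly prime* in the sense of [1, Section 4] exactly when $F(I)$ is not a non-trivial direct sum.

### Corollary 4.1 (a small prime instance suffices) [PROVED]

*An executable antimatroid with $m$ events, $N$ feasible sets and width $w$ is a trace of $F(I)$ for a doubly prime $I$ of size at most $m+w+2wN^2+1$. Deciding executability from the list of feasible sets is in NP.*

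**Proof.** Apply the linear map $[A]\mapsto|A|^2$. It sends a non-zero uncrossing to $-2|A\setminus B|\,|B\setminus A|\le-2$. It sends $\beta(F)$ to at least

$$-2N\sum_e(|R_e|-|D_e|)=-2N\sum_X\gamma(X)\ge-2wN^2.$$

So an expression for $\beta(F)$ has at most $wN^2$ non-zero uncrossings, and it is a certificate of polynomial size. Lemma 3 turns it into an instance of size at most $m+w+2wN^2$.

Add a receiver $r^*$ ranked first by every proposer, and a proposer $p^*$ who is ranked first by $r^*$ and also ranks $r^*$ first. The trace on the old events is unchanged. Let $a^*$ be the proposal of $p^*$, and let $a,a'$ be the first two events of another proposer. Then $\{a^*,a,a'\}$ is feasible, but no proper subset containing $a'$ is. So these three events lie in one factor of any direct sum. A direct sum never splits the events of a proposer [1, Lemma 7.1], so there is only one factor. QED

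## 4. Where fork-freeness is enough

Every finite poset occurs in Blair's theorem through its lattice of down-sets. Few occur in executions.

### Proposition 5 (posets) [PROVED]

*The antimatroid of down-sets of a finite poset is executable exactly when it is fork-free, and this holds exactly when every element has at most one upper cover.*

**Proof.** Suppose that $b$ and $c$ are distinct covers of $a$. The elements other than $a$ lying strictly below $b$ or $c$ form a down-set. Performing $a$ there enables both $b$ and $c$, so the antimatroid is not fork-free and not executable.

Now suppose that every element has at most one upper cover. The set $R_e$ is the intersection of the $D_a$ over the elements $a$ covered by $e$, and is $\Omega$ if $e$ is minimal. Each $D_a$ is used at most once in all. Lemma 2(b) gives condition (c) of Theorem 4. QED

### Theorem 6 (width two) [PROVED]

*An antimatroid of width at most two is executable if and only if it is fork-free.*

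**Proof.** Only sufficiency remains. For $X\in F$ put $C_X=\{Y\in F:Y\not\subseteq X\}$. Let $\mathcal L$ be the group generated by $[\Omega]$ and the $[C_X]$ with $X\ne E$.

The indicator functions of the sets $\{Y:Y\subseteq X\}$, for $X\in F$, are linearly independent by triangularity. Hence a member of $\mathcal L$ that evaluates to zero everywhere is zero. Also $[D_e]\in\mathcal L$, since $D_e=C_X$ for the largest feasible $X$ avoiding $e$.

*Claim: for every $U\subseteq F$ closed upwards, some $\lambda_U\in\mathcal L$ satisfies $\lambda_U\succeq[U]$.*

Let $X_1,\dots,X_t$ be the maximal members of $F\setminus U$, so that $U=\bigcap_iC_{X_i}$. We use induction on $t$. For $t\le1$ take $\lambda_U=[U]$.

For $t\ge2$, let $W$ be the largest feasible subset of $\bigcap_iX_i$, and let $a$ be enabled at $W$. By maximality of $W$, some $X_i$ omits $a$; say $X_1$ does. At each feasible set between $W$ and $X_1$ the event $a$ is enabled, so at most one other event is. There is therefore only one way to grow $W$ inside $X_1$, and these feasible sets form a chain.

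For each $i\ge2$, the largest feasible subset of $X_1\cap X_i$ lies in this chain. Let $M$ be the largest of these subsets, and put $U'=\bigcap_{i\ge2}C_{X_i}$. A feasible set lies inside both $X_1$ and another $X_i$ exactly when it lies inside $M$. Hence

$$C_{X_1}\cup U'=C_M,\qquad C_{X_1}\cap U'=U.$$

So $\lambda_U=[C_{X_1}]+\lambda_{U'}-[C_M]$ proves the claim.

The sets $R_e$ are closed upwards, and so are the $T_k$ because $F$ is fork-free. In $\beta(F)$, replace each of these negative terms $-[U]$ by $-\lambda_U$. The result is a vector $\beta'\in\mathcal L$ with $\beta(F)\succeq\beta'$. Both vectors evaluate to zero everywhere, so $\beta'=0$ and Theorem 4 applies. QED

## 5. Where it is not, and why no finite list repairs it

Every submodular function gives a necessary condition through Theorem 4. We use Razborov's rank measure [13,14].

### Lemma 7 (the rank test) [PROVED]

*Let $F$ be executable and let $z$ be an event. Take $\mathcal X\subseteq R_z$ and $\mathcal Z\subseteq F\setminus R_z$, and a real matrix $M$ with rows $\mathcal X$ and columns $\mathcal Z$. Let $M_e$ be the submatrix of rows that contain $e$ and columns that do not. Then*

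$$\operatorname{rank}M\le\sum_e\operatorname{rank}M_e.$$

**Proof.** For $A\subseteq\Omega$, let $h(A)$ be the rank of the submatrix with rows $\mathcal X\cap A$ and columns $\mathcal Z\setminus A$. Then $h(A)+|\mathcal Z\cap A|$ is the dimension spanned by the rows indexed by $\mathcal X\cap A$ together with the unit vectors indexed by $\mathcal Z\cap A$. So $h$ is submodular.

Also $h\ge0$ and $h(\emptyset)=h(\Omega)=0$. The linear extension of $h$ therefore respects $\unrhd$, and Theorem 4 gives $h(R_z)\le\sum_eh(D_e)$. This is the stated inequality. QED

### Proposition 8 (a path is an obstruction) [PROVED]

*Suppose all six pairs of events $1,2,3,4$ are feasible in $F$, and a fifth event $z$ is enabled at $12,23,34$ but not at $13,14,24$. Then $F$ is not executable. There is such an $F$ that is fork-free, has five events and has width three.*

**Proof.** With rows $12,23,34$ and columns $13,14,24$, take

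$$M=\begin{pmatrix}1&1&0\\1&1&1\\0&1&1\end{pmatrix},$$

which has rank 3. The submatrices $M_1$ and $M_4$ are the two zero entries. The submatrices $M_2$ and $M_3$ are blocks of ones, and every other $M_e$ has no rows. Lemma 7 would give $3\le2$.

For the example, take all subsets of $\{1,2,3,4\}$ except $\{4\}$, together with $X+z$ for each such subset $X$ containing 12, 23 or 34. The first step newly enables only 4, and a later step can newly enable only $z$. So the antimatroid is fork-free, and its width is $\gamma(\emptyset)=3$. QED

An *excluded minor* is a non-executable antimatroid all of whose minors on fewer events are executable.

### Theorem 9 (infinitely many excluded minors) [PROVED]

*For every power of two $q\ge4$, there is a fork-free excluded minor with more than $q/2$ and fewer than $3q$ events.*

**Proof.** Let $f$ be a monotone Boolean function on the subsets of a set $V$, with $f(V)=1$. Write $F_f$ for the antimatroid on $V+z$ consisting of all $X\subseteq V$ and all $X+z$ with $f(X)=1$. It is fork-free, because only $z$ is ever newly enabled.

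Consider its minor given by $Y_0,Y_1,E$. If $z\notin E$, every subset of $E$ is feasible, and the minor is executable by Proposition 5. If $z\in E$, monotonicity shows that the minor is $F_{f'}$, where

$$f'(X)=f\bigl(X\cup(Y_1\setminus E)\bigr)\qquad(X\subseteq E-z).\tag{2}$$

So all minors of $F_f$ are fork-free.

*The example.* Let $U$ be the binary vector space with $q$ points, and put $k=q/2$. It has $2q-2$ affine hyperplanes. Each has $k$ points, and any two have symmetric difference at least $k$. Let $V$ consist of $U$ and one event $y_H$ for each hyperplane $H$. Put $f(X)=1$ exactly when

$$|X\cap U|>k,\quad\text{or}\quad X\cap U\text{ is a hyperplane }H\text{ and }y_H\in X.$$

This function is monotone, and $F_f$ has $3q-1$ events.

*It is not executable.* For each $H$ take the row $H+y_H$, where $z$ is enabled, and the column $H\cup\{y_{H'}:H'\ne H\}$, where it is not. Let $M$ have zeros on the diagonal and ones elsewhere, so that its rank is $2q-2$.

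Each $M_{y_H}$ is a single diagonal entry, and $M_z$ has no rows. For $u\in U$, the submatrix $M_u$ avoids the diagonal and so has rank at most one. Lemma 7 would give $2q-2\le q$, which is false.

*Its minors on at most $k$ events are executable.* We may assume $z\in E$, so that fewer than $k$ events vary in (2). Then at most one hyperplane occurs as the $U$-part of an argument of $f$ in (2). Call it $H$, choosing $H$ arbitrarily if none occurs. Define $f_H$ like $f$, but with the second alternative restricted to this $H$. By (2), our minor is also a minor of $F_{f_H}$. It is therefore enough to show that $F_{f_H}$ is executable.

In $F_{f_H}$, let $P_i$ be the set of states containing at least $i$ points of $H$, and $Q_i$ the set containing at least $i$ points of $U\setminus H$. Lemma 2(a) gives $\sum_{u\in U}[D_u]\succeq\sum_{i=1}^k([P_i]+[Q_i])$. Moreover

$$R_z=\bigl(P_k\cap(Q_1\cup D_{y_H})\bigr)\cup\bigcup_{i=1}^{k-1}(P_i\cap Q_{k+1-i}),$$

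and this expression uses each term once. Every other $R_e$ is $\Omega$. Lemma 2(b) and Theorem 4 show that $F_{f_H}$ is executable.

A non-executable minor of $F_f$ with the fewest events is now an excluded minor of the required size. QED

## 6. The census

The lower bound rests on one relation. List the $k$-subsets of a set with a prescribed family first, and sort the list by radix sort. Then do the same starting with the complementary family first. Both sorts end in the same order, and each uses every $D_v$ only once. The bookkeeping is the usual chain rule for submodular functions.

### Lemma 10 (the radix-sort relation) [PROVED]

*Let $\Omega$ be the family of $k$-subsets of $V=\{1,\dots,b\}$, where $1\le k\le b$, and put $D_v=\{S\in\Omega:v\in S\}$. For every $A\subseteq\Omega$,*

$$2\sum_{v\in V}[D_v]\ \succeq\ [A]+[\Omega\setminus A]+(2k-1)[\Omega].$$

**Proof.** Let $\sigma$ be a linear order on a subfamily of $\Omega$. For a member $S$, let $\sigma(S)$ be the set of members before $S$, and put

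$$\delta_\sigma(S)=[\sigma(S)\cup\{S\}]-[\sigma(S)].$$

We need two properties.

1. The sum of $\delta_\sigma(S)$ over an initial segment $B$ of $\sigma$ is $[B]$.
2. If $\tau(S)\subseteq\sigma(S)$, then $\delta_\tau(S)\succeq\delta_\sigma(S)$, because the difference is $\langle\tau(S)\cup\{S\},\sigma(S)\rangle$.

Write the elements of $S$ as $s_1<\dots<s_k$. Let $\sigma_0$ be an order on $\Omega$ with $A$ as an initial segment. For $j=1,\dots,k$, obtain $\sigma_j$ by sorting in decreasing order of $s_j$ and breaking ties by $\sigma_{j-1}$. Distinct sets differ in some $s_j$, so the last order $\rho=\sigma_k$ does not depend on $\sigma_0$.

For each $v$, define an order $\tau_v$ on $D_v$. Sort its members by the index $j$ with $s_j=v$, smallest index first. Among those with the same index $j$, use $\sigma_{j-1}$.

*Claim: if $s_j=v$, then $\tau_v(S)\subseteq\sigma_{j-1}(S)\cap\sigma_j(S)$.*

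Let $S'$ precede $S$ in $\tau_v$. If $s'_j=v$, then $S'$ precedes $S$ in $\sigma_{j-1}$, and hence in $\sigma_j$. Otherwise $s'_i=v$ for some $i<j$. Then

$$s'_{j-1}\ge v>s_{j-1}\qquad\text{and}\qquad s'_j>v=s_j,$$

so again $S'$ precedes $S$ in both orders. This proves the claim.

By property 1, $[D_v]=\sum_{S\ni v}\delta_{\tau_v}(S)$. Apply property 2 to the term with $s_j=v$, using $\sigma_{j-1}$ if $S\in A$ and $\sigma_j$ if $S\notin A$. Summing over $v$ gives

$$\begin{aligned}\sum_v[D_v]&\succeq\sum_{S\in A}\sum_{j=0}^{k-1}\delta_{\sigma_j}(S)+\sum_{S\notin A}\sum_{j=1}^{k}\delta_{\sigma_j}(S)\\&=[A]+(k-1)[\Omega]+\sum_{S\notin A}\delta_\rho(S).\end{aligned}$$

The same argument for $\Omega\setminus A$ ends in the same order $\rho$, and gives

$$\sum_v[D_v]\succeq[\Omega\setminus A]+(k-1)[\Omega]+\sum_{S\in A}\delta_\rho(S).$$

Add the two relations. The terms $\delta_\rho(S)$ sum to $[\Omega]$. QED

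### Theorem 11 (two copies realise every uniform family) [PROVED]

*Let $1\le k<b$, and let $A$ be any family of $k$-subsets of a $b$-set $V$. There is an executable antimatroid on the $2b+1$ events $(V\times\{1,2\})+z$ with two properties.*

*(a) Every subset of $V\times\{1,2\}$ is feasible.*

*(b) For every $k$-subset $S$ of $V$, the event $z$ is enabled at $S\times\{1,2\}$ exactly when $S\in A$.*

*With one copy of $V$ in place of two, the statement fails for $b=4$ and $k=2$.*

**Proof.** If $A$ is empty, take the poset in which $z$ lies above an antichain of all other events, and use Proposition 5.

Otherwise identify each $k$-subset $S$ with $S\times\{1,2\}$, and let $\Omega$ be the family of these sets. In the notation of Lemma 3, $D_{(v,1)}=D_{(v,2)}=D_v\ne\Omega$ and $D_z=\emptyset$. Put $R_z=A$, and $R_e=\Omega$ for the other events. Adding $2b[\Omega]$ to both sides of Lemma 10 gives a relation of the form (1) with $c=2b$.

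Apply Lemma 3 with all events other than $z$ enabled at the start, and take the trace on the visible events. Property (a) follows. Parts (a) and (b) of Lemma 3 give property (b). The last statement is Proposition 8. QED

### Corollary 11.1 (the census, and the size of the instances) [PROVED]

*Let $m\ge5$ and $b=\lfloor(m-1)/2\rfloor$. The number $x(m)$ of executable antimatroids on $m$ labelled events satisfies*

$$\binom{b}{\lfloor b/2\rfloor}\le\log_2x(m)\le2^m.$$

*Each is a trace of $F(I)$ for an instance of size $O(m4^m)$. Some are minors of $F(I)$ only if $I$ has at least $2^{m/2-O(\log m)}$ events, and hence size at least $2^{m/4-O(\log m)}$.*

**Proof.** In Theorem 11 take $k=\lfloor b/2\rfloor$. Different families $A$ give different antimatroids. If $m$ is even, add a pair of agents who rank each other first and are ranked last by everyone else, and make their proposal visible. This proves the lower bound on $x(m)$. The upper bound counts all set families, and the bound $O(m4^m)$ follows from Corollary 4.1.

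The antimatroid $F(I)$ is determined by two pointers from each event, either of which may be absent. One goes to the preceding proposal of the same proposer, and the other to the next better event at the same receiver. Number the events with the visible ones first. A minor is then fixed by saying whether each event lies in $Y_0$, in $Y_1\setminus Y_0$, or outside $Y_1$.

Instances with at most $Q$ events therefore give at most $Q\,(3(Q+1)^2)^Q=2^{O(Q\log Q)}$ minors on the labelled events. To reach $x(m)$ we need $Q\ge2^{m/2-O(\log m)}$. An instance of size $n$ has at most $n^2$ events. QED

Lemma 10 also has a consequence outside matching. A comparator replaces two Boolean functions by their conjunction and disjunction. A *catalytic comparator circuit* [12] takes literals as inputs, together with arbitrary auxiliary functions that must reappear among its outputs.

### Corollary 11.2 (one copy of any function at linear cost) [PROVED]

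*Every Boolean function $f$ of $d\ge1$ variables is computed by a catalytic comparator circuit with $4d$ literal inputs, each literal occurring twice, and $O(d2^d)$ auxiliary inputs.*

**Proof.** Let $V$ be the $2d$ literals and let $k=d$. Identify each assignment with its set of true literals. The proof of Lemma 10 works unchanged when $\Omega$ is this subfamily of $2^d$ sets, and it uses at most $2d\,2^d$ uncrossings $\langle A_v,B_v\rangle$. Take $A=f^{-1}(1)$.

Use the sets $A_v,B_v$ as auxiliary inputs, and apply one comparator to each pair. The relation says that the results, together with two copies of each literal, can be regrouped as $f$, its negation, the auxiliary inputs and some constants. QED

Applying a submodular complexity measure to this circuit recovers Razborov's linear bound [14] without averaging.

## 7. Open problems

**A. Are the submodular inequalities sufficient?** By Farkas' lemma, $h(\beta(F))\ge0$ for every submodular $h$ with $h(\emptyset)=0$ exactly when some positive multiple of $\beta(F)$ is a sum of uncrossings. Must $\beta(F)$ itself then be one?

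**B. What is the exponent of the census?** Corollary 11.1 places $m^{-1}\log_2\log_2x(m)$ between $1/2-o(1)$ and 1. Does it converge, and to what?

**C. Is there a finite list at each width?** Theorem 6 settles width two, while the examples behind Theorem 9 have unbounded width. Are there only finitely many excluded minors of width three?

**D. How hard is recognition?** Given the list of feasible sets, the problem is in NP. Is it NP-complete?

## Data and code availability

No data or code were used.

## Generative AI disclosure

This paper was written by a large language model. Its proofs have not been machine-verified or refereed.
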